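\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\im}{Im}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cJ{\mathcal{J}}
\def\cR{\mathcal{R}}
\def\cT{\mathcal{T}}
\def\cV{\mathcal{V}}
\def\Hm{H^{-1}_{\mathrm{per},r}}
\def\one{\mathbf{1}}

\title{Existence and structure of optimal potentials\\ in an inverse Hill's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

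\begin{abstract}
We study the least-squares fit of $M$ target functions by the first $M$ bands of a Hill's operator. Bakhta, Ehrlacher and Gontier proved that, for one band, an optimal potential exists among the measures $V\ge -B$ when $B$ exceeds a threshold. We remove this threshold, and we prove existence for any number of bands under an explicit condition on $B$, which is sharp for two bands. We then treat arbitrary $H^{-1}$ potentials. There, existence fails for an open set of targets. However, whenever the optimal error is positive, existence is restored by a single scalar parameter, and all optimal potentials are finite-gap, hence analytic.
\end{abstract}

\section{Introduction}

This article deals with the design of one-dimensional periodic Schr\"odinger operators $A^V=-\frac{d^2}{dx^2}+V$, or Hill's operators, from their low energy spectrum. By Bloch-Floquet theory, this spectrum is described by band functions $q\mapsto\varepsilon^V_m(q)$ of the quasi-momentum $q$. These functions are very rigid, so that prescribed targets $b_1,\dots,b_M$ can in general only be approximated. We ask the following: {\em is there a potential which gives the best approximation, and what does it look like?}

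\medskip

The question was posed as a least-squares problem by Bakhta, Ehrlacher and Gontier~\cite{BEG}. For $M=1$ and a continuous increasing target with mean $b^*$, they proved that a minimiser exists among the measures $V\ge -B$, provided that $B>\frac14-b^*$ \cite[Theorem~2.3]{BEG}. They treated several bands only numerically, and they left open the problem on the whole space $H^{-1}$, where no lower bound is imposed. We know of no later progress on these two points.

\medskip

Some neighbouring questions are well understood. The full band structures of Hill's operators were characterised by Marchenko and Ostrovskii~\cite{MO}, and by Korotyaev~\cite{Kor} for $H^{-1}$ potentials (see also the review~\cite{ES}). The optimisation of one spectral gap under a constraint on the size of $V$ is studied in~\cite{PS,KO}. Finite-gap potentials are known to be extremal in the Peierls-Fr\"ohlich problem~\cite{Bel,Kri}, and Lam\'e potentials in the periodic Lieb-Thirring inequality~\cite{FGL}. In these variational problems a norm of $V$ is constrained or penalised. The least-squares functional controls no such norm.

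\medskip

In the present work, we first show that the theorem of~\cite{BEG} holds for every $B\in\R$ and for a larger class of targets, and we extend it to any number of bands. A condition on $B$ becomes necessary for two bands, and we find the sharp one. Next, we compute the closure of the set of the first $M$ bands of all $H^{-1}$ potentials. We deduce that, if the optimal error is positive, the best approximation always consists of the bands of a finite-gap potential, multiplied by a factor $t\in(0,1]$. A minimiser exists exactly when one can take $t=1$. For one band, we give a sharp sufficient condition for this, and we show that the optimal potentials for a tight-binding target are Lam\'e potentials or constants.

\medskip

The article is organised in the following way. Section~\ref{sec:main} collects the facts that we need on Hill's operators, and contains our main results (Theorems~\ref{thm:below}, \ref{thm:whole} and~\ref{thm:one}). The first two are proved in Section~\ref{sec:proofs}, and the third one, on explicit targets, in Section~\ref{sec:tests}. The eigenvalue inequality behind the sharpness of our condition is proved in the Appendix.

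\section{Band structure of Hill's operators, and main results}\label{sec:main}

\subsection{Hill's operators and their discriminants}\label{sec:facts}

The unit cell is $\Gamma:=[0,2\pi)$, and $\Hm$ is the space of real $2\pi$-periodic distributions which are locally in $H^{-1}$. For $B\in\R$, we set
\[
\cV_B:=\{\nu-B:\ \nu \text{ is a non-negative $2\pi$-periodic measure, } \nu(\Gamma)<\infty\}\subset\Hm .
\]
For $V\in\Hm$, let $\varepsilon^V_1(q)\le\varepsilon^V_2(q)\le\cdots$ be the eigenvalues of $|-i\frac{d}{dx}+q|^2+V$, with form domain $H^1_{\rm per}$. By symmetry we only consider $q\in[0,1/2]$. The discriminant $\Delta^V(\lambda)$ is half the trace of the monodromy matrix of $-u''+Vu=\lambda u$. We say that $V$ is {\em finite-gap} if the spectrum of $A^V$ has finitely many gaps. We use the following known results.

\begin{itemize}
\item[(F1)] The function $\Delta^V$ is real entire of order $1/2$, and $\log\Delta^V(-y^2)\sim2\pi y$ as $y\to+\infty$. The zeros of $\Delta^V-\cos(2\pi q)$, with multiplicity, are the $\varepsilon^V_m(q)$. See~\cite{HM,Kor} and~\cite[Section~2]{DM}. (The asymptotics follows from Hadamard's factorisation and $\varepsilon_m^V(q)\sim m^2/4$.)
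\item[(F2)] Let $\Delta$ be a real entire function such that the zeros of $\Delta^2-1$ are real and bounded from below, and $\log\Delta(-y^2)\sim2\pi y$. If $|\Delta|=1$ at all but finitely many critical points, then $\Delta=\Delta^V$ for a real $V\in L^2_{\rm per}$. This is the Marchenko-Ostrovskii theorem~\cite{MO} for a comb with finitely many slits, see~\cite[Theorems~1 and~2]{ES}.
\item[(F3)] A finite-gap potential $V\in\Hm$ is real-analytic. This follows from~\cite[Theorem~28]{DM} with an exponential weight, since the $n$-th Dirichlet eigenvalue lies between the edges of the $n$-th gap. If there is no gap, $V$ is constant. If there is exactly one, $V$ is a Lam\'e potential $2\wp(\cdot+z_0)+C$, where $\wp$ is a Weierstrass function~\cite{Hoch}.
\end{itemize}

\subsection{Generalised discriminants}\label{sec:D}

Let $\cD$ be the set of real entire functions $\Delta$ of order at most $1/2$ for which there is $\lambda_0\in\R$ with
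\[
\Delta(\lambda_0)=1,\qquad \Delta>1\ \text{ on }(-\infty,\lambda_0),\qquad \Delta^{-1}([-1,1])\subset[\lambda_0,\infty),
\]
and which satisfy
\[
\ell(\Delta):=\liminf_{y\to+\infty}\frac{\log\Delta(-y^2)}{y}\ge2\pi .
\]
Apart from the condition on $\ell$, this is Krein's class of discriminants of periodic strings (see~\cite{ES}). By (F1), we have $\Delta^V\in\cD$ and $\ell(\Delta^V)=2\pi$.

\medskip

The elements of $\cD$ have the usual shape of a discriminant. Indeed, $\Delta\in\cD$ is not a polynomial. So for $w\in[-1,1]$, the function $\Delta-w$ is a product of genus zero with infinitely many real zeros $z_m$, and
\begin{equation}\label{eq:logder}
\frac{\Delta'(\lambda)}{\Delta(\lambda)-w}=\sum_{m\ge1}\frac1{\lambda-z_m}.
\end{equation}
No critical value lies in $(-1,1)$, as $\Delta^{-1}([-1,1])$ would then contain non-real points. By~\eqref{eq:logder} with $w=0$, the zeros $c_1<c_2<\cdots$ of $\Delta'$ are real, simple, and interlace with those of $\Delta$. Hence $(-1)^n\Delta(c_n)\ge1$. We say that the $n$-th gap is {\em open} if this inequality is strict.

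With $c_0:=-\infty$, the $m$-th zero $e^\Delta_m(q)$ of $\Delta-\cos(2\pi q)$ lies between $c_{m-1}$ and $c_m$. It is continuous in $q$, strictly increasing for odd $m$, and strictly decreasing for even $m$. The first band $e_1^\Delta$ determines $\Delta$ by analytic continuation. Lastly, for $a\in\R$,
\begin{equation}\label{eq:scale}
\Delta\Big(\frac{\cdot-a}{t}\Big)\in\cD\quad\text{for } 0<t\le\Big(\frac{\ell(\Delta)}{2\pi}\Big)^2,\qquad\text{with bands } a+te^\Delta_m \text{ and } \ell=\frac{\ell(\Delta)}{\sqrt t}.
\end{equation}

\subsection{Main results}

Fix $M\ge1$. Let $\cH_M:=L^2((0,1/2),\R^M)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $\varepsilon^V$ and $e^\Delta$ for the vectors formed by the first $M$ bands, and $f^*:=2\int_0^{1/2}f$ for the mean of $f$. For a target $b\in\cH_M$, the error functional is
\[
\cJ_b(V):=\|b-\varepsilon^V\|^2=\sum_{m=1}^M\int_0^{1/2}|b_m(q)-\varepsilon_m^V(q)|^2\,dq .
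\]
Our set of targets is the open cone
\[
\cT_M:=\Big\{b\in\cH_M:\ b_1^*<\dots<b_M^*,\quad \gamma_m:=(-1)^m\int_0^{1/2}b_m(q)\cos(2\pi q)\,dq>0\ \text{ for all } m\Big\}.
\]
The condition $\gamma_m>0$ holds as soon as $b_m$ is non-constant and monotone in the same direction as an $m$-th band. In particular, $\cT_M$ contains every $\varepsilon^V$, and $\cT_1$ contains all the targets of~\cite[Theorem~2.3]{BEG}.

\medskip

Our first result concerns potentials which are bounded from below.

\begin{theorem}\label{thm:below}
Let $b\in\cT_M$. The functional $\cJ_b$ has a minimiser on $\cV_B$ in each of the following cases:
\begin{itemize}
\item[(a)] $M=1$, and $B\in\R$ is arbitrary;
\item[(b)] $M=2$, and $B>\frac13(b_2^*-b_1^*)-b_1^*$;
\item[(c)] $M\ge3$, and $B>\max\big\{\frac{M^2}4,\frac13(b_M^*-b_1^*)\big\}-b_1^*$.
\end{itemize}
In (b), the constant $\frac13$ cannot be replaced by a smaller one, even for analytic and strictly monotone targets.
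\end{theorem}

We now drop the lower bound, and set $I(b):=\inf\{\cJ_b(V):V\in\Hm\}$.

\begin{theorem}\label{thm:whole}
Let $M\ge1$ and $b\in\cT_M$. Then
\begin{equation}\label{eq:relaxed}
I(b)=\inf\big\{\|b-t\varepsilon^V\|^2:\ 0<t\le1,\ V\in\Hm\big\},
\end{equation}
and $I(b)=0$ if and only if $b=e^\Delta$ for some $\Delta\in\cD$. If $I(b)>0$, the following holds.
\begin{itemize}
\item[(i)] The infimum in~\eqref{eq:relaxed} is attained. The bands of any minimising sequence of $\cJ_b$ converge uniformly, along a subsequence, to $t\varepsilon^V$ for an optimal pair $(t,V)$.
\item[(ii)] In every optimal pair, $V$ is finite-gap, hence real-analytic.
\end{itemize}
In particular, $\cJ_b$ then has a minimiser on $\Hm$ if and only if some optimal pair has $t=1$, and all its minimisers are finite-gap.
\end{theorem}

For one band, we can often decide whether $t=1$. Let $p(q):=q^2-\frac1{12}$, so that $p^*=0$ and $\|p\|^2=\frac1{360}$. The slope of the least-squares fit of $b$ by an affine function of $q^2$ is
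\[
\kappa(b):=360\,\langle b,p\rangle .
\]

\begin{theorem}\label{thm:one}
Let $b\in\cT_1$.
\begin{itemize}
\item[(i)] If $\kappa(b)\ge1$, then $\cJ_b$ has a minimiser on $\Hm$.
\item[(ii)] If $b$ is a continuous, strictly increasing and convex function of $q^2$, and $\kappa(b)<1$, then $\cJ_b$ has no minimiser on $\Hm$. If in addition $b$ is not affine in $q^2$, the same is true for all targets in an $L^2$-neighbourhood of $b$.
\item[(iii)] If $b$ is a continuous, strictly increasing and concave function of $-\cos(2\pi q)$, then $\cJ_b$ has a minimiser on $\Hm$. Every minimiser is a Lam\'e potential or a constant, and constants are excluded if $\kappa(b)\le1$.
\end{itemize}
\end{theorem}

For instance, let $A>0$. Since $\kappa(q^4)=\frac3{14}$, the target $Aq^4$ has an optimal potential in $\Hm$ if and only if $A\ge\frac{14}3$. The tight-binding target $-A\cos(2\pi q)$ always has one.

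\medskip

The three theorems rest on the next proposition, which identifies all possible limits of bands. Its second part extends to $M$ bands the flattening phenomenon found in~\cite[Proposition~2.4]{BEG}. We identify vectors of $\R^M$ with constant functions.

\begin{proposition}\label{prop:central}
(i) The closure of $\{\varepsilon^V:V\in\Hm\}$ in $\cH_M$ is
\[
\cR_M:=\{e^\Delta:\Delta\in\cD\}\cup\{\mu\in\R^M:\mu_1\le\dots\le\mu_M\}.
\]
(ii) Let $V_j=\nu_j-B\in\cV_B$ be such that $(\varepsilon^{V_j})$ is bounded in $\cH_M$ and $\nu_j(\Gamma)\to\infty$. Along a subsequence, $\varepsilon^{V_j}$ converges uniformly to a constant vector $\mu$, and $\mu_m\ge\frac{m^2}4-B$ for all $m$.
\end{proposition}

\begin{remark}
For every $M$, the factor $t$ is needed. Indeed, if $b=t\varepsilon^W$ with $0<t<1$, then $I(b)=0$, but $b$ is not of the form $\varepsilon^V$, because its first band determines a discriminant with $\ell=2\pi/\sqrt t$.
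\end{remark}

\begin{remark}
We do not know whether the condition in Theorem~\ref{thm:below}(c) is optimal, and we make no claim on the uniqueness of optimal bands.
\end{remark}

\section{Proof of Proposition~\ref{prop:central} and Theorems~\ref{thm:below} and~\ref{thm:whole}}\label{sec:proofs}

\subsection{Preliminary lemmas}

A Herglotz function is a holomorphic map $G$ on the upper half-plane $\C_+$ with $\im G\ge0$. It can be written as
\[
G(z)=a+\beta z+\int_\R\Big(\frac1{\xi-z}-\frac{\xi}{1+\xi^2}\Big)d\sigma(\xi),\qquad a\in\R,\quad \beta\ge0,\quad \sigma\ge0 .
\]
Since $(\xi-x)^2\le(1+\xi^2)(1+x^2)$, we have at every real $x$ outside the support of $\sigma$
\begin{equation}\label{eq:herglotz}
G'(x)=\beta+\int_\R\frac{d\sigma(\xi)}{(\xi-x)^2}\ge\max\Big\{\beta,\frac{\im G(i)}{1+x^2}\Big\}.
\end{equation}

We first apply this to the quasi-momentum. This technique is classical~\cite{MO,KK}. For $\Delta\in\cD$, we set $h(\Delta):=\arcosh\Delta(\lambda_0-1)$.

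\begin{lemma}\label{lem:theta}
Let $\Delta\in\cD$, $\ell=\ell(\Delta)$ and $x_m:=(e^\Delta_m-\lambda_0)^{1/2}$. Then $\ell<\infty$, and there is a measure $\sigma\ge0$, carried by $\{\xi\in\R:|\Delta(\lambda_0+\xi^2)|>1\}$, such that
\begin{equation}\label{eq:arcosh}
\arcosh\Delta(\lambda_0-y^2)=y\Big(\ell+\int_\R\frac{d\sigma(\xi)}{\xi^2+y^2}\Big),\qquad y>0.
\end{equation}
On $(0,1/2)$, we have
\begin{equation}\label{eq:slope}
|x_m'|\le\min\Big\{\frac{2\pi}{\ell},\frac{2\pi(1+x_m^2)}{h(\Delta)}\Big\},\qquad 0\le (e_1^\Delta)'(q)\le 2\Big(\frac{2\pi}\ell\Big)^2q .
\end{equation}
Moreover, $e_1^\Delta$ is a concave function of $q^2$.
\end{lemma}

\begin{proof}
The function $f(z):=\Delta(\lambda_0+z^2)$ maps $\C_+$ into $\C\setminus[-1,1]$, and $\cos:\C_+\to\C\setminus[-1,1]$ is a covering. Hence $f=\cos\theta$ for a Herglotz function $\theta$, which we can choose purely imaginary on $i\R_+$. The function $\im\theta=\log|f+\sqrt{f^2-1}|$ extends continuously to $\R$. There, it is even, and vanishes where $|f|\le1$. The measure of $\theta$ is therefore $d\sigma=\pi^{-1}\im\theta(\xi)\,d\xi$, and by symmetry
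\[
\theta(z)=z\Big(\beta+\int_\R\frac{d\sigma(\xi)}{\xi^2-z^2}\Big).
\]
Taking $z=iy$ gives $\beta=\ell$ and~\eqref{eq:arcosh}.

This formula continues $\theta$ across the open intervals on which $|f|\le1$. From $\cos\theta(x_m(q))=\cos(2\pi q)$ we get $\theta'(x_m)|x_m'|=2\pi$, and~\eqref{eq:herglotz} gives the first bound in~\eqref{eq:slope}. The second one follows since $x_1(0)=0$. Finally, $\theta(x_1(q))=2\pi q$. With $E:=e_1^\Delta(q)-\lambda_0$, this reads
\[
4\pi^2q^2=E\Big(\ell+\int_\R\frac{d\sigma(\xi)}{\xi^2-E}\Big)^2,\qquad 0\le q<1/2.
\]
The right-hand side is a power series in $E$ with non-negative coefficients. Thus $q^2$ is an increasing convex function of $E$, and its inverse is concave.
\end{proof}

\begin{lemma}\label{lem:compact}
Let $(\Delta_j)\subset\cD$ be such that $(e^{\Delta_j})$ is bounded in $\cH_M$. Along a subsequence, $e^{\Delta_j}$ converges uniformly, and one of the following holds:
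\begin{itemize}
\item[(1)] $h(\Delta_j)\to\infty$, and the limit is a constant vector;
\item[(2)] $h(\Delta_j)$ is bounded, $\Delta_j$ converges locally uniformly to some $\Delta\in\cD$, and the limit is $e^\Delta$.
\end{itemize}
In particular, $\cR_M$ is closed, and every $b\in\cH_M$ has a nearest point in $\cR_M$.
\end{lemma}

\begin{proof}
Write $h_j=h(\Delta_j)$ and $\lambda_{0,j}=e_1^{\Delta_j}(0)$. By~\eqref{eq:slope}, $0\le e_1^{\Delta_j}-\lambda_{0,j}\le1/4$, so we may assume that $\lambda_{0,j}\to\lambda_0$. The functions $x_m$ associated with $\Delta_j$, for $m\le M$, are $1$-Lipschitz and bounded in $L^2$. Hence they converge uniformly along a subsequence. If $h_j\to\infty$, their limits are constant by~\eqref{eq:slope}.

Otherwise, we may assume that $(h_j)$ is bounded. The Hadamard product of $\Delta_j$ and~\eqref{eq:arcosh} give
\[
|\Delta_j(\lambda_{0,j}+z)|\le\Delta_j(\lambda_{0,j}-|z|)\le\cosh(h_j|z|^{1/2}),\qquad|z|\ge1 .
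\]
By Montel's theorem, a subsequence converges to a real entire function $\Delta$ of order at most $1/2$. We have $\Delta(\lambda_0)=1$, and $\Delta(\lambda_0-y^2)\ge\cosh(2\pi y)$ by~\eqref{eq:arcosh}. For $w\in[-1,1]$, the zeros of $\Delta_j-w$ lie in $[\lambda_{0,j},\infty)$. Hurwitz's theorem then shows that $\Delta\in\cD$, and that the $m$-th zero of $\Delta_j-w$ tends to that of $\Delta-w$.
\end{proof}

We next deform a discriminant inside $\cD$. The direction that we use is that of the period preserving flows of~\cite{GS}. What matters here is that a whole half-line stays in $\cD$, however many gaps are open or closed.

\begin{lemma}\label{lem:deform}
Let $\Delta\in\cD$ and $n\ge1$. Set
\[
\Delta_s(\lambda):=\Delta(\lambda)+s\,\frac{\Delta'(\lambda)}{\lambda-c_n},\qquad s_n:=\frac{|\Delta(c_n)|-1}{|\Delta''(c_n)|}\ge0 .
\]
Then $\Delta_s\in\cD$ for all $s\le s_n$. If the $n$-th gap is open, or if $n>M$, then for all $m\le M$,
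\begin{equation}\label{eq:derivative}
\frac{e_m^{\Delta_s}-e_m^\Delta}{s}\longrightarrow\frac1{c_n-e_m^\Delta}\quad\text{in } L^2(0,1/2),\qquad\text{as } s\to0,\ s\le s_n .
\end{equation}
\end{lemma}

\begin{proof}
For $w\in[-1,1]$, consider
\[
G_{s,w}(\lambda):=\frac{\Delta_s(\lambda)-w}{\Delta'(\lambda)}=G_{0,w}(\lambda)-\frac{s}{c_n-\lambda}.
\]
By~\eqref{eq:logder}, $G_{0,w}$ is a Herglotz function. It is not rational, as it has infinitely many zeros. Its measure has the mass $|\Delta(c_n)-w|/|\Delta''(c_n)|\ge s_n$ at $c_n$. So for $s\le s_n$, $G_{s,w}$ is a non-constant Herglotz function, and $\Delta_s-w$ has only real zeros. In addition, $\Delta_s/\Delta\to1$ at $-\infty$ by~\eqref{eq:logder}. Since $\Delta_s(c_k)=\Delta(c_k)$ for $k\ne n$ and $\Delta_s(c_n)=\Delta(c_n)+s\Delta''(c_n)$, we also have
\begin{equation}\label{eq:alternate}
(-1)^k\Delta_s(c_k)\ge1\qquad\text{for all }k\ge1.
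\end{equation}
Hence $\Delta_s\in\cD$, its $\lambda_0$ being the smallest zero of $\Delta_s-1$.

Let now $w=\cos(2\pi q)$ with $0<q<1/2$. On each interval $(c_{m-1},c_m)$, $G_{s,w}$ has a positive derivative, and changes sign by~\eqref{eq:alternate}. Its unique zero there is thus $e_m^{\Delta_s}(q)$. The implicit function theorem gives~\eqref{eq:derivative} pointwise.

By continuity, $\im G_{s,w}(i)\ge\delta>0$ for small $s$, uniformly in $w\in[-1,1]$. Integrating~\eqref{eq:herglotz}, we obtain
\[
\delta\,\big|\arctan e_m^{\Delta_s}(q)-\arctan e_m^\Delta(q)\big|\le\big|G_{s,w}(e_m^\Delta(q))\big|=\frac{|s|}{|c_n-e_m^\Delta(q)|}.
\]
Under our assumption, $c_n$ is at a positive distance from the range of $e_m^\Delta$. So $|e_m^{\Delta_s}-e_m^\Delta|\le C|s|$ for small $s$, uniformly in $q$, and we conclude by dominated convergence.
\end{proof}

This provides optimality conditions, from which the finite-gap property follows.

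\begin{lemma}\label{lem:optimal}
Let $b\in\cH_M$, and assume that $e=e^\Delta$, with $\Delta\in\cD$, is a nearest point to $b$ in $\cR_M$. Set
\[
r:=b-e,\qquad F(z):=\sum_{m=1}^M\int_0^{1/2}\frac{r_m(q)}{z-e_m(q)}\,dq .
\]
\begin{itemize}
\item[(i)] We have $\sum_m r_m^*=0$ and $\langle r,e\rangle\ge0$. If $\ell(\Delta)>2\pi$, then $\langle r,e\rangle=0$.
\item[(ii)] We have $F(c_n)=0$ if the $n$-th gap is open, and $F(c_n)\ge0$ for all $n>M$.
\item[(iii)] If $r\ne0$, finitely many gaps of $\Delta$ are open, and $e=t\varepsilon^W$ with $t=(2\pi/\ell(\Delta))^2$ and $W$ an analytic finite-gap potential.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), we use~\eqref{eq:scale} and differentiate $\|b-a-te\|^2$ at $(a,t)=(0,1)$. The variation in $t$ is two-sided if $\ell(\Delta)>2\pi$. For (ii), Lemma~\ref{lem:deform} shows that the derivative of $\|b-e^{\Delta_s}\|^2$ at $s=0$ is $-2F(c_n)$. Negative values of $s$ are always allowed, and small positive ones are allowed if the gap is open.

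Suppose that infinitely many gaps are open. The function $F$ is holomorphic near $\infty$, including at $\infty$, and by (ii) it vanishes on a sequence tending to $\infty$. All its Laurent coefficients therefore vanish:
\[
\sum_{m=1}^M\int_0^{1/2}r_m\,e_m^k\,dq=0\qquad\text{for all }k\ge0 .
\]
By the Weierstrass theorem, the sum of the images of the measures $r_m\,dq$ under the maps $e_m$ is zero. These maps are homeomorphisms from $(0,1/2)$ onto disjoint intervals, so $r=0$. Consequently, if $r\ne0$, finitely many gaps are open. We then apply (F2) and (F3) to $\Delta(t\,\cdot)$.
\end{proof}

The last two lemmas provide test potentials. For $V\in\cV_B$, let $\mu_1(V)<\mu_2(V)<\cdots$ be the Dirichlet eigenvalues on $(0,2\pi)$. Let $C(\cdot,\lambda)$ and $S(\cdot,\lambda)$ solve $-u''+Vu=\lambda u$ with Cauchy data $(1,0)$ and $(0,1)$ at $0^-$, so that
\begin{equation}\label{eq:trace}
2\Delta^V(\lambda)=C(2\pi,\lambda)+S'(2\pi^-,\lambda).
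\end{equation}
We will use a standard consequence of the monotone convergence of forms and of the compact embedding $H^1\hookrightarrow L^2$: when the height of a barrier or the strength of a Dirac mass goes to $+\infty$, the eigenvalues increase to those obtained by imposing that functions vanish on its support. The idea of testing with a strong Dirac comb comes from~\cite{BEG}.

\begin{lemma}\label{lem:comb}
Let $V\in\cV_B$, $\mu:=(\mu_m(V))_{m\le M}$ and $V_g:=V+g\sum_{k\in\Z}\delta_{2\pi k}$. Then $\varepsilon^{V_g}\to\mu$ uniformly as $g\to+\infty$. If $b\in\cT_M$ and $\mu_m\ge b_m^*$ for all $m$, then $\cJ_b(V_g)<\|b-\mu\|^2$ for large $g$.
\end{lemma}

\begin{proof}
We have $\varepsilon_m^{V_g}(q)\uparrow\mu_m$, uniformly in $q$ by Dini's theorem. On $[0,2\pi]$, the comb leaves $S$ unchanged and replaces $C$ by $C+gS$. Thus $\Delta^{V_g}=\Delta^V+\frac g2D$, where $D(\lambda):=S(2\pi,\lambda)$, and the bands solve
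\[
D(\varepsilon)=\frac2g\big(\cos(2\pi q)-\Delta^V(\varepsilon)\big).
\]
The zeros of $D$ are the $\mu_m$. They are simple and $D(-B)>0$, so $D'(\mu_m)$ has the sign $(-1)^m$. With $\alpha_m:=2/|D'(\mu_m)|$ and $d_m:=(-1)^m\Delta^V(\mu_m)$, we get, uniformly in $q$,
\[
\varepsilon_m^{V_g}(q)=\mu_m+\frac{\alpha_m}g\big((-1)^m\cos(2\pi q)-d_m\big)+O(g^{-2}).
\]
As $\varepsilon_m^{V_g}\le\mu_m$, we have $d_m\ge1$. The result now follows from
\[
\cJ_b(V_g)=\|b-\mu\|^2-\frac2g\sum_{m=1}^M\alpha_m\Big(\gamma_m+\frac{d_m}2(\mu_m-b_m^*)\Big)+O(g^{-2}).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:wells}
Let $a_1<\dots<a_M$. Assume that (a) $M=1$, or (b) $M=2$ and $a_2<4a_1$, or (c) $a_1>M^2/4$ and $a_M<4a_1$. Then there is $V\in\cV_0$ such that
\[
\mu_m(V)=\tilde a_m:=\max\{a_m,m^2/4\},\qquad1\le m\le M .
\]
\end{lemma}

\begin{proof}
(a) Take the constant $\tilde a_1-1/4$.

\medskip

(b) We first find a bounded $W\ge0$, symmetric about $\pi$, with $\mu_2(W)=\tilde a_2$ and $\mu_1(W)\le\tilde a_1$. If $a_2\le1$, we take $W=0$. Otherwise, choose $L$ with $\pi/\sqrt{a_1}<L<2\pi/\sqrt{a_2}$. Let $W$ vanish on the interval of length $L$ centred at $\pi$, and equal $R$ elsewhere in $\Gamma$. As $R$ goes from $0$ to $\infty$, $\mu_2(W)$ goes continuously from $1$ to $4\pi^2/L^2>a_2$, while $\mu_1(W)\le\pi^2/L^2<a_1$. So some $R$ is suitable.

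We then add a Dirac mass of strength $g\ge0$ at $\pi$ (modulo $2\pi$). The second eigenfunction of $W$ has its only interior zero at $\pi$, so it remains the second eigenfunction, and $\mu_2$ does not change. The first eigenvalue is continuous in $g$, and tends to the first Dirichlet eigenvalue on $(0,\pi)$, which is $\tilde a_2>\tilde a_1$. Hence it equals $\tilde a_1$ for some $g$.

\medskip

(c) Here $\tilde a=a$. Choose $\delta>0$ such that $a_1-\delta>M^2/4$, $a_M+\delta<4(a_1-\delta)$ and $a_{m+1}-a_m>2\delta$ for $m<M$. The lengths $\pi/\sqrt{a_m-\delta}$ are smaller than $2\pi/M$, so $(0,2\pi)$ contains disjoint closed intervals $I_m$ with these lengths. For $v\in Q:=[-\delta,\delta]^M$, let $V_{R,v}$ equal $\delta+v_m$ on $I_m$, and $R\ge0$ elsewhere in $\Gamma$.

The first Dirichlet eigenvalue on $I_m$ is $a_m+v_m$, and the second one exceeds $a_M+\delta$. Hence $\mu_m(V_{R,v})\uparrow a_m+v_m$ as $R\to\infty$, uniformly on $Q$ by Dini's theorem. For large $R$, the continuous map $v\mapsto(v_m+a_m-\mu_m(V_{R,v}))_{m\le M}$ therefore sends $Q$ into itself. A fixed point, given by Brouwer's theorem, yields the potential.
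\end{proof}

Condition (c) always holds after adding a large constant to all the $a_m$. Therefore,
\begin{equation}\label{eq:any}
\text{every strictly increasing vector of $\R^M$ equals $(\mu_m(V))_{m\le M}$ for some } V\in\textstyle\bigcup_B\cV_B .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:central}}

We start with (i). Let $K$ be the closure of $\{\varepsilon^V:V\in\Hm\}$. By (F1) and Lemma~\ref{lem:compact}, $K\subset\cR_M$. By~\eqref{eq:any} and Lemma~\ref{lem:comb}, $K$ contains the strictly increasing constant vectors, hence also the non-decreasing ones.

\medskip

We next show, by homogenisation, that $t\varepsilon^W\in K$ for every smooth $W$ and $t\in(0,1]$. After adding a constant, we may assume that $\varepsilon^W_1(0)=0$. Then $W=u''/u$, where $u>0$ is the periodic ground state. Choose $\chi(x)=e^{a\cos x}$ such that the averages $m_\pm$ of $\chi^{\pm2}$ satisfy $m_+m_-=1/t$. This is possible since $m_+m_-$ goes from $1$ to $\infty$ as $a$ goes from $0$ to $\infty$. Set
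\[
u_j(x):=u(x)\chi(jx),\qquad V_j:=u_j''/u_j .
\]
The periodic change of unknowns $\psi=u_jv$, $\zeta=u_j^2v'$ turns $-\psi''+V_j\psi=\lambda\psi$ into
\[
v'=u_j^{-2}\zeta,\qquad\zeta'=-\lambda u_j^2v,
\]
and preserves the trace of the monodromy matrix. The coefficients $u_j^{\pm2}$ converge weakly-$*$ in $L^\infty$ to $m_\pm u^{\pm2}$. By Gr\"onwall's lemma and the Arzel\`a-Ascoli theorem, solutions with fixed initial data converge uniformly on $[0,2\pi]$ to those of the limit system. In the unknowns $(v,m_-\zeta)$, the latter is the system associated with $W$ at the energy $\lambda/t$. Thus $\Delta^{V_j}\to\Delta^W(\cdot/t)$ pointwise, and locally uniformly since this sequence is locally bounded. As $\varepsilon_1^{V_j}(0)=0$, Hurwitz's theorem and~\eqref{eq:slope} show that $\varepsilon^{V_j}\to t\varepsilon^W$ uniformly.

\medskip

Let finally $\Delta\in\cD$ be arbitrary. The elements of $\cR_M$ are continuous, so there are $b^{(j)}\in\cH_M\setminus\cR_M$ with $b^{(j)}\to e^\Delta$. Let $e^{(j)}$ be a nearest point to $b^{(j)}$ in $\cR_M$. Then $\|e^{(j)}-e^\Delta\|\le2\|b^{(j)}-e^\Delta\|\to0$. In particular, $e^{(j)}$ is not constant for large $j$. By Lemma~\ref{lem:optimal}(iii) and the previous step, $e^{(j)}\in K$. Hence $e^\Delta\in K$, which proves (i).

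\medskip

We turn to (ii). For $V=\nu-B$ and $\lambda=-B$, the equation is $u''=u\nu$, so that $C(x)\ge1$ and $S(x)\ge x$ on $\Gamma$. Therefore
\[
C(2\pi)\ge1+\int_\Gamma(2\pi-x)\,d\nu(x),\qquad S'(2\pi^-)\ge1+\int_\Gamma x\,d\nu(x),
\]
and~\eqref{eq:trace} gives $\Delta^V(-B)\ge1+\pi\nu(\Gamma)$. If $\nu_j(\Gamma)\to\infty$, this excludes case (2) of Lemma~\ref{lem:compact}, so the limit is constant. The bound on $\mu_m$ follows from the min-max inequality $\max_q\varepsilon_m^{V_j}(q)\ge\max_q\varepsilon_m^{0}(q)-B=m^2/4-B$. \qed

\subsection{Proof of Theorem~\ref{thm:below}}

Set $\hat\mu_m:=\max\{b_m^*,m^2/4-B\}$. In each of the three cases, Lemma~\ref{lem:wells} applies to $a_m:=b_m^*+B$. After subtracting $B$, it gives $V\in\cV_B$ with $\mu_m(V)=\hat\mu_m$ for $m\le M$. By Lemma~\ref{lem:comb},
\begin{equation}\label{eq:strict}
\inf_{\cV_B}\cJ_b<\|b-\hat\mu\|^2=\min\big\{\|b-\mu\|^2:\ \mu\in\R^M,\ \mu_m\ge m^2/4-B\text{ for all }m\big\}.
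\end{equation}
Let $V_j=\nu_j-B$ be a minimising sequence. Its bands are bounded in $\cH_M$. By~\eqref{eq:strict} and Proposition~\ref{prop:central}(ii), the masses $\nu_j(\Gamma)$ are bounded. Along a subsequence, $\nu_j$ then converges weakly-$*$ on the circle to some $\nu\ge0$, hence strongly in $\Hm$, and the bands converge uniformly (\cite[Theorem~4.1]{HM}, \cite[Proposition~3.2]{BEG}). So $\nu-B$ is a minimiser.

\medskip

We now prove that the constant $1/3$ is optimal. Take $M=2$, $B=0$, $0<\eta\le1$, and
\[
b_1(q):=100-\eta\,(4+\cos 2\pi q),\qquad b_2(q):=400+\eta\,(1+\cos2\pi q).
\]
Then $b\in\cT_2$, and for any $\vartheta<1/3$ we have $B>\vartheta(b_2^*-b_1^*)-b_1^*$ if $\eta$ is small. We claim that $\cJ_b$ has no minimiser on $\cV_0$.

Let $\mu:=(100,400)$, so that $\|b-\mu\|^2=9\eta^2$. Consider the potential which vanishes on an interval of length $\pi/10$ and equals $R$ elsewhere in $\Gamma$. Its first two bands tend to $\mu$ as $R\to\infty$, so $\inf_{\cV_0}\cJ_b\le9\eta^2$.

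Let now $V\in\cV_0$ and $\lambda_0:=\varepsilon_1^V(0)$. If $\lambda_0<64$, then $b_1-\varepsilon_1^V\ge30$ by~\eqref{eq:slope}, and $\cJ_b(V)\ge450$. If $\lambda_0\ge64$, then $\varepsilon_2^V\le\varepsilon_2^V(0)\le4\lambda_0$ by Proposition~\ref{prop:ratio} in the Appendix. Since $\varepsilon_1^V\ge\lambda_0$, $b_1\le100$ and $b_2\ge400$, we get
\[
\langle b-\mu,\varepsilon^V-\mu\rangle\le-2\eta(\lambda_0-100)+\frac\eta2(4\lambda_0-400)=0 .
\]
Hence $\cJ_b(V)\ge9\eta^2+\|\varepsilon^V-\mu\|^2>9\eta^2$, because bands are never constant. This proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:whole}}\label{sec:proofwhole}

By Proposition~\ref{prop:central}, $I(b)$ is the squared distance from $b$ to $\cR_M$. By~\eqref{eq:scale}, $\cR_M$ contains $t\varepsilon^V$ for all $t\in(0,1]$ and $V\in\Hm$. This proves~\eqref{eq:relaxed}.

The constant vector closest to $b$ is $b^*$, and $I(b)<\|b-b^*\|^2$ by~\eqref{eq:any} and Lemma~\ref{lem:comb}. So every nearest point to $b$ in $\cR_M$ is of the form $e^\Delta$. Such a point exists by Lemma~\ref{lem:compact}, which settles the case $I(b)=0$.

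Assume that $I(b)>0$. By Lemma~\ref{lem:compact}, the bands of a minimising sequence converge uniformly, along a subsequence, to a nearest point. By Lemma~\ref{lem:optimal}(iii), this point is of the form $t\varepsilon^W$, whence (i). If $(t,V)$ is any optimal pair, the same lemma applies to $\Delta=\Delta^V(\cdot/t)$. So $V$ is finite-gap, and it is analytic by (F3). \qed

\section{Explicit test cases: proof of Theorem~\ref{thm:one}}\label{sec:tests}

In this section $M=1$, and integrals are over $(0,1/2)$. As in Section~\ref{sec:proofwhole}, any nearest point to $b$ in $\cR_1$ is of the form $e=e^\Delta$. We use the notation $r$ and $F$ of Lemma~\ref{lem:optimal}.

\subsection{Steep targets}

Assume that $\kappa(b)\ge1$. The function $b^*+p$ is the first band of a constant potential, and
\begin{equation}\label{eq:constant}
\|b-b^*-p\|^2=\|b-b^*\|^2-(2\kappa(b)-1)\|p\|^2\le\|b-b^*\|^2-\|p\|^2 .
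\end{equation}
Let $t:=(2\pi/\ell(\Delta))^2$. By~\eqref{eq:slope}, $|e(q)-e(q')|\le t|p(q)-p(q')|$. Squaring and integrating in $q$ and $q'$ gives $\|e-e^*\|\le t\|p\|$.

If $I(b)=0$, then $b=e$. The right-hand side of~\eqref{eq:constant} is then non-positive, and the constant potential is a minimiser. Let $I(b)>0$, and suppose that $t<1$. By Lemma~\ref{lem:optimal}(i), $r$ is orthogonal to $1$ and to $e$, so that
\[
I(b)=\|b-b^*\|^2-\|e-e^*\|^2>\|b-b^*\|^2-\|p\|^2 .
\]
This contradicts~\eqref{eq:constant}. Hence $t=1$, and Lemma~\ref{lem:optimal}(iii) provides a minimiser. This proves (i).

\subsection{Convex targets}

Let $b$ be as in (ii). As $b$ is strictly increasing, $\kappa:=\kappa(b)$ lies in $(0,1)$. Set $e_0:=b^*+\kappa p$ and $f:=b-e_0$. By~\eqref{eq:scale}, $e_0$ is the first band of a unique $\Delta_0\in\cD$, and $\ell(\Delta_0)=2\pi/\sqrt\kappa>2\pi$.

The function $f$ is convex in $q^2$, and orthogonal to $1$ and $q^2$. So either $f=0$, or $f$ changes sign exactly twice, with signs $+,-,+$. Let $g$ be continuous and convex in $q^2$. Subtracting from $g$ the affine function of $q^2$ which interpolates it at the two zeros of $f$, we see that
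\begin{equation}\label{eq:cheb}
\langle f,g\rangle\ge0,\quad\text{with strict inequality if $f\ne0$ and $g$ is strictly convex in $q^2$.}
\end{equation}
Every $\tilde e\in\cR_1$ is concave in $q^2$ by Lemma~\ref{lem:theta}. Hence $\langle f,\tilde e-e_0\rangle\le0$, and
\[
\|b-\tilde e\|^2\ge\|f\|^2+\|\tilde e-e_0\|^2 .
\]
Thus $e_0$ is the only nearest point to $b$. As $\ell(\Delta_0)>2\pi$, it is not the band of a potential, and $\cJ_b$ has no minimiser.

\medskip

Assume now that $f\neq0$, and suppose that there are targets $b^{(j)}\to b$ in $L^2$ for which $\cJ_{b^{(j)}}$ has a minimiser $V_j$. We index by $j$ the objects attached to $b^{(j)}$ and $\Delta_j:=\Delta^{V_j}$. In particular, $e_j$ denotes here the first band of $V_j$. It is a nearest point to $b^{(j)}$, so the sequence $(e_j)$ is bounded and its limit points are nearest to $b$. By Lemma~\ref{lem:compact}, along a subsequence, $e_j\to e_0$ uniformly, $h(\Delta_j)$ is bounded, and $\Delta_j\to\Delta_0$. In particular, $r_j\to f$ in $L^2$. Since $r_j^*=0$,
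\[
z^3F_j(z)=z\langle r_j,e_j\rangle+\int r_j\,e_j^2\,\frac{z}{z-e_j}\,dq .
\]
For $z>0$, the first term is non-negative by Lemma~\ref{lem:optimal}(i). As $j,z\to+\infty$, the second one tends to $\langle f,e_0^2\rangle$, which is positive by~\eqref{eq:cheb}. So there is $Z$ such that $F_j>0$ on $[Z,\infty)$ for all large $j$.

By Lemma~\ref{lem:optimal}(ii), the critical point of every open gap of $\Delta_j$ lies below $Z$. Let $Z'>Z$ be a zero of $\Delta_0$. For large $j$, $\Delta_j$ has a zero in $(Z,Z'+1)$, so all its open gaps lie below $Z'+1$. The measures $\sigma_j$ of Lemma~\ref{lem:theta} are thus supported in a fixed compact set. Their masses are bounded, because $h(\Delta_j)$ is. Then~\eqref{eq:arcosh} gives
\[
\arcosh\Delta_j(\lambda_{0,j}-y^2)\le2\pi y+C/y,\qquad y>0,
\]
with $C$ independent of $j$. In the limit we find $\ell(\Delta_0)\le2\pi$, a contradiction. This proves (ii).

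\subsection{Tight-binding targets}

Let $b(q)=\varphi(-\cos2\pi q)$, with $\varphi$ continuous, concave and strictly increasing. Then
\[
r(q)=\rho(e(q)),\qquad\text{where}\quad\rho(\lambda):=\varphi(-\Delta(\lambda))-\lambda .
\]
The function $-\Delta'$ is a product of genus zero with zeros $c_n$, so it is positive and strictly decreasing on $(-\infty,c_1)$. Hence $\rho$ is strictly concave on $[e(0),e(1/2)]$, and in particular $r\ne0$. Since $r^*=0$, $\rho$ changes sign once or twice. Below we take $z>e(1/2)$, which covers the critical points of all open gaps.

If $\rho$ changes sign once, at $\alpha$, then $r(e-\alpha)$ has a constant strict sign almost everywhere. Its integral is $\langle r,e\rangle\ge0$, so this sign is positive, and $\langle r,e\rangle>0$. Moreover,
\[
(z-\alpha)F(z)=\int r\,\frac{e-\alpha}{z-e}\,dq>0 ,
\]
so no gap is open.

If $\rho$ changes sign twice, at $\alpha<\beta$, then $r(e-\alpha)(e-\beta)<0$ almost everywhere, and
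\[
(z-\alpha)(z-\beta)F(z)=\langle r,e\rangle+\int r\,\frac{(e-\alpha)(e-\beta)}{z-e}\,dq .
\]
The last integral is negative and strictly increasing in $z$. So $F$ vanishes at most once, and at most one gap is open. Since $F(c_2)\ge0$, we again have $\langle r,e\rangle>0$.

In both cases $\ell(\Delta)=2\pi$ by Lemma~\ref{lem:optimal}(i), and a minimiser exists by Lemma~\ref{lem:optimal}(iii). The argument applies to every nearest point, so every minimiser is a Lam\'e potential or a constant by (F3). If it is a constant, then $e=b^*+p$ and $0<\langle r,e\rangle=(\kappa(b)-1)\|p\|^2$. This proves (iii). \qed

\appendix
\section{A bound on the ratio of the first two periodic eigenvalues}

Ashbaugh and Benguria~\cite{AB} proved that the ratio of the first two Dirichlet eigenvalues of a non-negative potential on an interval is at most $4$. For periodic eigenvalues this is false, as $V=0$ shows. We prove here that it becomes true when the ground state energy is large.

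\begin{proposition}\label{prop:ratio}
If $V\in\cV_0$ and $\varepsilon_1^V(0)\ge64$, then $\varepsilon_2^V(0)\le4\,\varepsilon_1^V(0)$.
\end{proposition}

\begin{proof}
After a dilation, the first periodic eigenvalue is $1$ and the period is $L\ge16\pi>48$. Let $u>0$ be the ground state (see~\cite[Lemma~3.4]{BEG}), normalised and translated so that $\max u=u(0)=1$. By the ground state representation and the min-max principle, it suffices to find a non-constant periodic Lipschitz function $f$ such that
\begin{equation}\label{eq:goal}
\int_0^Lu^2|f'|^2\le3\min_{c\in\C}\int_0^Lu^2|f-c|^2 .
\end{equation}
All sets below are subsets of $[0,L]$.

\medskip

Let $\Sigma:=\{u\ge1/2\}$. If $|\Sigma|\ge8$, take $f(x):=\exp(2\pi i\,|\Sigma\cap[0,x]|/|\Sigma|)$. The left-hand side of~\eqref{eq:goal} is at most $4\pi^2/|\Sigma|<5$. Since $\int_\Sigma f=0$, the right-hand side is at least $3|\Sigma|/4\ge6$. We may therefore assume that $|\Sigma|<8$.

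\medskip

As $u''+u=Vu\ge0$, Duhamel's formula gives $1\ge u(x+s)\ge u(x)\cos s+u'(x)\sin s$ for almost every $x$ and all $|s|\le\pi$. Hence $u^2+u'^2\le1$, and $\phi:=\arccos u$ is $1$-Lipschitz.

Cut $[0,L]$ into twelve closed intervals of length $L/12>4$, and choose a median of $u$ on each of them. Let $\beta>0$ be the smallest of these medians, and $J$ the corresponding interval. The set $\{u\ge\beta\}\setminus J$ has measure at least $22$. Consequently $\beta<1/2$, and the sets
\[
G:=\{\beta\le u<1/2\}\setminus J,\qquad K:=\{u\le\beta\}\cap J
\]
satisfy $|G|\ge14$ and $|K|\ge2$. Let $x_-:=\min K$, $x_+:=\max K$ and $\phi_0:=\arccos\beta\in(\pi/3,\pi/2)$. Define
\[
\Phi(x):=\min\Big\{\phi_0,\max_{[0,x]}\phi\Big\}\ \text{ on }[0,x_-],\qquad
\Phi(x):=\min\Big\{\phi_0,\max_{[x,L]}\phi\Big\}\ \text{ on }[x_+,L].
\]
On each of these two intervals, $\Phi$ is monotone and $1$-Lipschitz, with range $[0,\phi_0]$. It is locally constant where $\Phi\ne\phi$, so that $u=\cos\Phi$ wherever $\Phi'\neq0$. We set $f:=\sin\Phi$ on $[0,x_-]$ and $f:=-\sin\Phi$ on $[x_+,L]$, and we join the two pieces with $f':=-2|K|^{-1}\sin(\phi_0)\,\one_K$.

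\medskip

Let $A:=\int_0^{\phi_0}\sin^2s\,\cos^2s\,ds$. Since $(\sin\cdot\cos^3)'=\cos^4-3\sin^2\cos^2$, we have
\[
\int_0^Lu^2f'^2\le2\int_0^{\phi_0}\cos^4s\,ds+\frac{4\beta^2}{|K|}\le6A+2\beta^3+2\beta^2\le3(2A+\beta^2).
\]
For the right-hand side of~\eqref{eq:goal}, we may take $c$ real. We write $1=|\Phi'|+(1-|\Phi'|)$ on $[0,x_-]\cup[x_+,L]$, and keep the second term only on $G$, where $u\ge\beta$ and $|f|\ge\sqrt3/2$. As $\int|\Phi'|\le\pi$ and $\int_0^{\pi/3}\cos^2\ge1/2$, this gives
\begin{align*}
\int_0^Lu^2(f-c)^2&\ge\int_0^{\phi_0}\cos^2s\,\big[(\sin s-c)^2+(\sin s+c)^2\big]ds+(14-\pi)\,\beta^2\Big(\frac{\sqrt3}2-|c|\Big)_+^2\\
&\ge2A+c^2+10\,\beta^2\Big(\frac{\sqrt3}2-|c|\Big)_+^2 .
\end{align*}
If $|c|\ge1/2$, then $c^2\ge\beta^2$. Otherwise $\sqrt3/2-|c|>1/3$, and the last term exceeds $\beta^2$. In both cases the integral is at least $2A+\beta^2$, and~\eqref{eq:goal} follows.
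\end{proof}

\end{document}
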